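# Anytime Preference-centric Bandits in Wireless Communications: The Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-centric bandits judge a transmitter by the distribution of the rates it delivers over a session. A transmitter seldom knows how long its session will last. Under average-based rewards, this ignorance costs only a constant factor in worst-case regret. This paper determines its cost under general preference metrics. For outage capacity over Rayleigh fading, the optimal regret is of order $(\log T/T)^{1/2}$ when the horizon $T$ is known, and $(\log T/T)^{1/4}$ when it is not. For a monotone Lipschitz distortion function, polynomially decaying worst-case regret is attainable without the horizon if and only if the function is concave. For every other such function, the optimal order is
$$\frac{1}{\log T\cdot\log\log T\cdot\log\log\log T\cdots},$$
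although $O(T^{-1/3})$ is attainable with the horizon. For two-state channels and convex distortions, the leading constant is determined exactly.

## 1 Introduction

Many wireless services are specified by the tail of the delivered rate rather than by its mean. Preference-centric bandits [2, 3] model such requirements by applying a preference metric (PM) to the mixture of the distributions of all arms played so far. Tatlı and Tajer [1] apply this framework to rate selection for outage optimization. They propose an algorithm that takes the horizon as an input. In a communication link, however, the session length is set by traffic and mobility. This raises a question: *what does a preference-centric transmitter lose by not knowing when it will be evaluated?*

For canonical bandits, it loses very little. Anytime policies attain the minimax order [9], and doubling tricks convert horizon-aware policies into anytime ones [8]. Known separations concern finer properties, such as deviations of the regret [10]. Stronger obstructions arise in scheduling problems where even a fully informed controller needs the horizon [16]. That obstruction is absent here, since the oracle uses the same mixture at every horizon.

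For objectives that depend on the whole reward distribution, the closest results are of three kinds. Concave objectives admit regret of order $T^{-1/2}$ up to logarithms [7]. For mean-variance, the worst-case order at a given horizon is $T^{-1/3}$ [5, 6]. For value-at-risk, conditional value-at-risk (CVaR), and general PMs, polynomial instance-dependent guarantees appear in [1–4], and [2] includes an anytime algorithm. To our knowledge, none of these studies gives a lower bound that separates anytime from horizon-aware policies.

We show that such separations exist and determine their size. Their source is that a PM re-evaluates past decisions: a slot that helped at one horizon can hurt at a later one. Writing $\Lambda(T)=\log T\cdot\log\log T\cdots$, the worst-case regrets are as follows. The three $\Theta$ entries are the contributions of this paper, and the other entries follow from standard arguments.

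| Metric | Horizon known | Horizon unknown |
|---|---|---|
| Concave Lipschitz distortion | $O(\sqrt{\log T/T})$ | $O(\sqrt{\log T/T})$ |
| Outage capacity, Rayleigh fading | $\Theta(\sqrt{\log T/T})$ | $\Theta((\log T/T)^{1/4})$ |
| Non-concave Lipschitz distortion | $O(T^{-1/3})$ | $\Theta(1/\Lambda(T))$ |

Section 2 sets up the framework. Section 3 states the results for outage capacity, two-state channels, and finite-state channels. Section 4 gives an order-optimal anytime algorithm, and Section 5 concludes. All proofs are in the appendix.

## 2 Anytime PM-centric Framework

**Stochastic bandit model.** An instance $\boldsymbol\nu=(\mathbb F_1,\dots,\mathbb F_K)$ consists of $K$ cumulative distribution functions (CDFs) on $[0,1]$, and $\mathcal M_K$ is the set of all instances. In slot $t$, a possibly randomized policy selects an arm $A_t$ and observes an independent sample from $\mathbb F_{A_t}$. The vector $\boldsymbol\tau_t$ counts the selections of each arm up to time $t$. Logarithms are natural.

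**Rate selection.** The channel capacities $C_t$ are independent and identically distributed. The arms are rates, and rate $r$ delivers $r\mathbb 1\{C_t\ge r\}$. Our upper bounds use only this ACK/NACK feedback. Our lower bounds hold even if $C_t$ is revealed after every slot.

**Preference metric and regret.** Following [1], for a distortion function $h$ we define
$$U_h(\mathbb Q)\triangleq\int_0^\infty h(1-\mathbb Q(x))\,\mathrm dx,\qquad V(\boldsymbol\alpha,\boldsymbol\nu)\triangleq U_h\Big(\sum_i\alpha(i)\mathbb F_i\Big),$$
$$\mathfrak R^\pi_{\boldsymbol\nu}(T)\triangleq\max_{\boldsymbol\alpha}V(\boldsymbol\alpha,\boldsymbol\nu)-\mathbb E\Big[U_h\Big(\frac1T\sum_{t\le T}\mathbb F_{A_t}\Big)\Big].$$
The following assumption is in force everywhere except in Section 3.1 and Appendix B.

**Assumption 1 (Lipschitz distortion)** *The function $h$ is nondecreasing and $L$-Lipschitz, with $h(0)=0$ and $h(1)=1$.*

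It implies
$$|V(\boldsymbol\alpha,\boldsymbol\nu)-V(\boldsymbol\alpha',\boldsymbol\nu')|\le\tfrac L2\|\boldsymbol\alpha-\boldsymbol\alpha'\|_1+L\max_i\|\mathbb F_i-\mathbb F_i'\|_\infty.\tag{1}$$

**Anytime policies.** A horizon-aware policy may depend on $T$, and an anytime policy may not. For a class $\mathcal M$ of instances and a target order $f$, define
$$\mathfrak A(\mathcal M,f)\triangleq\inf_{\pi\text{ anytime}}\ \limsup_{T\to\infty}\ \frac{\sup_{\boldsymbol\nu\in\mathcal M}\mathfrak R^\pi_{\boldsymbol\nu}(T)}{f(T)}.$$
The optimal anytime regret is $\Theta(f)$ if $0<\mathfrak A(\mathcal M,f)<\infty$. The $O(\cdot)$ and $o(\cdot)$ terms in our regret bounds are uniform over the class under consideration.

**Product of iterated logarithms.** Set $\Lambda(x)\triangleq1$ for $x\le e$ and $\Lambda(x)\triangleq\log x\cdot\Lambda(\log x)$ for $x>e$. Thus $\Lambda(x)$ is the product of all iterated logarithms of $x$ that exceed $1$.

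The next lemma records two baselines. They follow from explore-then-commit and from the optimism argument of [7].

**Lemma 1** *On $\mathcal M_K$, a horizon-aware policy attains regret $O(T^{-1/3})$. If $h$ is concave, an anytime policy attains regret $O(\sqrt{\log T/T})$.*

## 3 Applications to Wireless Communication Metrics

### 3.1 Outage Optimization: Rayleigh Fading

Fix an outage level $\gamma\in(0,1)$ and let $\beta\triangleq1-\gamma$. The outage capacity of a delivered rate $X$ is $\sup\{R:\mathbb P(X<R)\le\gamma\}$. This is the PM with $h(u)=\mathbb 1\{u\ge\beta\}$.

Lemma 1 of [1] replaces this metric by the concave distortion $\min\{u/\beta,1\}$. The two do not have the same maximizers in general. For $\gamma=0.1$, the constant $2$ and the variable $3\cdot\mathrm{Bern}(0.8)$ have outage capacities $2$ and $0$, while the concave distortion values them at $2$ and $8/3$. The concave metric is covered by our Lemma 1, so here we treat outage capacity itself.

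Let $C_t=\log(1+\rho Z_t)$, where $Z_t$ is exponential with mean $1$. The mean SNR $\rho\in[\rho_-,\rho_+]$ is unknown, with $0<\rho_-<\rho_+$. Denote this class by $\mathcal M_{\rm Ray}$. Any rate $r\ge0$ may be used, and it succeeds with probability $p_\rho(r)=\exp(-(e^r-1)/\rho)$. The PM of the rates $r_1,\dots,r_T$ is
$$O_T\triangleq\max\Big\{R>0:\sum_{t\le T:\ r_t\ge R}p_\rho(r_t)\ge\beta T\Big\},\tag{2}$$
with $O_T=0$ if the set is empty. No mixture exceeds the solitary rate $r^\star(\rho)=\log(1+\rho\log\frac1\beta)$, which solves $p_\rho(r^\star)=\beta$. Hence the regret is $r^\star(\rho)-\mathbb E[O_T]$.

**Theorem 1 (Outage capacity)** *There are constants $0<c<C$, depending only on $\gamma,\rho_-,\rho_+$, such that the following hold.*

1. *For all large $T$, the horizon-aware minimax regret lies between $c\sqrt{\log T/T}$ and $C\sqrt{\log T/T}$.*
2. *For anytime policies, $c\le\mathfrak A\big(\mathcal M_{\rm Ray},(\log T/T)^{1/4}\big)\le C$.*
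3. *Suppose an anytime policy has worst-case regret at most $T^{-1/5}$ for all large $T$. Then on every fixed channel $\rho\in(\rho_-,\rho_+]$, its regret is at least $c(\log T/T)^{1/4}$ for infinitely many $T$.*

Thus the anytime regret is the square root of the horizon-aware regret, even with a single unknown parameter. The optimal anytime policy backs off from an estimate of $r^\star$, a familiar practice in reliable rate selection [11, 12]. The horizon-aware policy instead approaches its final rate from above.

Informally, the exponent $1/4$ arises as follows. To avoid $O_T=0$, a policy must hold a surplus of success probability, which it earns by transmitting below $r^\star$. At a later horizon the target is closer to $r^\star$, so these slots count as outages and require a larger surplus. With regret $T^{-\kappa}$, a surplus exponent $z$ forces a later surplus exponent $\kappa/(1-z)$. This map has a fixed point only if $\kappa\le1/4$.

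### 3.2 Anytime Rate Selection: Two-state Channels

Consider the two-state channel of [1], normalized to have capacities $r\in(0,1)$ and $1$. These are also the two available rates. The strong state has unknown probability $\zeta\in[0,1]$, and we denote this class by $\mathcal M_{\rm two}$. Using the higher rate in a fraction $\alpha$ of the slots yields
$$V(\alpha,\zeta)=r\,h\big(1-\alpha(1-\zeta)\big)+(1-r)\,h(\alpha\zeta).$$

Let $h$ be convex. An example is the lower-tail CVaR, $h(u)=(u-\beta)_+/\gamma$. Then a solitary rate is optimal, and the two rates tie at the unique $\zeta_0\in(0,1)$ with $h(\zeta_0)=r$. The loss from mixing at the tie is $g(\alpha)\triangleq r-V(\alpha,\zeta_0)$. This function is concave and vanishes at $0$ and $1$. Define
$$A_+\triangleq\int_0^1\frac{g(\alpha)}{1-\alpha}\,\mathrm d\alpha,\qquad A_-\triangleq\int_0^1\frac{g(\alpha)}{\alpha}\,\mathrm d\alpha.$$
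These are the regrets, integrated over $\log T$, of switching to the higher and to the lower rate.

**Theorem 2 (Two-state channel)** *If $h$ is convex and $g$ is not identically zero, then*
$$\mathfrak A(\mathcal M_{\rm two},1/\Lambda)=\frac{A_+A_-}{A_++A_-}.$$

For example, take $h(u)=u^2$ and rescale to the rates $2$ and $3$ used in [1]. Then $\zeta_0=\sqrt{2/3}$ and $g(\alpha)=4(1-\zeta_0)\alpha(1-\alpha)$, so the constant is $1-\sqrt{2/3}\approx0.18$.

The unusual order has a simple explanation. If $|\zeta-\zeta_0|=\Delta$, the better rate is unknown until time about $\Delta^{-2}$. A transmitter that started with the wrong rate must then switch, and its accumulated mixture is poor while it does so. It can spread this risk by switching at a random time. To keep its regret near $1/\log T$, however, it must finish by time about $e^{1/\Delta}$. Hence the regret, integrated over $\log T$, must reach a constant on every window $[x,e^x]$. The function $1/\Lambda$ integrates to exactly $1$ on each such window.

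### 3.3 Anytime Rate Selection: Finite-state Channels

With one additional state, any failure of concavity has the same effect.

**Theorem 3 (Finite-state channel)** *Suppose $h$ is not concave. Then there is $r\in(0,1)$ such that the class $\mathcal M$ of channels with capacities $\{0,r,1\}$ and rates $\{r,1\}$ satisfies*
$$0<\mathfrak A(\mathcal M,1/\Lambda)\le L.$$
*The same bounds hold for $\mathcal M_K$ for every $K\ge2$.*

Together with Lemma 1, this gives a dichotomy. Under Assumption 1, the optimal anytime regret on $\mathcal M_K$ is either $O(\sqrt{\log T/T})$ or $\Theta(1/\Lambda(T))$, and concavity decides which. In Theorems 2 and 3 the worst channel depends on $T$, so these results are compatible with instance-dependent guarantees.

## 4 Tower-M Algorithm

The upper bounds in Theorems 2 and 3 come from a policy that changes its mixture very rarely. We call it the Tower-Mixture (Tower-M) algorithm.

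### 4.1 Algorithm Details

**Algorithm 1** Tower-M

1. Draw $\xi$ uniformly from $[0,1)$ and compute the update times in (3).
2. Initialize the mixture $\mathbf a$ arbitrarily.
3. In a slot $t=m^2$, select arm $1+(m\bmod K)$. In every other slot, draw the arm from $\mathbf a$.
4. At each update time $t_n$, replace $\mathbf a$ by a maximizer of $V(\cdot,\hat{\boldsymbol\nu}_{t_n})$. The change applies to the slots $t>t_n$.

**Forced exploration.** The estimate $\hat{\boldsymbol\nu}_t$ consists of the empirical CDFs of the samples from the square-numbered slots up to time $t$. It is arbitrary for an arm without samples.

**Update times.** These are the real numbers
$$t_0\triangleq e^{16\xi},\qquad t_{n+1}\triangleq\exp\big(16\,t_n^{1/16}\big).\tag{3}$$
Randomizing the phase of a geometric schedule is a classical device in online search [13]. Here it is applied to a tower of exponentials. Products of iterated logarithms also occur in unbounded search [14].

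**Two-state variant.** At the start, independently draw a default rate. It is the lower rate with probability $A_-/(A_++A_-)$ and the higher rate otherwise. At time $t_n$, let $\hat\zeta$ be the empirical success probability of the higher rate in the exploration slots. Adopt the higher rate if $\hat\zeta>\zeta_0+t_n^{-1/8}$, the lower rate if $\hat\zeta<\zeta_0-t_n^{-1/8}$, and the default rate otherwise.

### 4.2 Performance Guarantees

**Theorem 4** *Under Assumption 1, for every $K$, Tower-M satisfies*
$$\sup_{\boldsymbol\nu\in\mathcal M_K}\mathfrak R_{\boldsymbol\nu}(T)\le\frac{L+o(1)}{\Lambda(T)}.$$

The leading term does not depend on the number of arms. By Theorem 3, its order is optimal for every non-concave $h$. The two-state variant attains the constant in Theorem 2.

## 5 Conclusion

Knowledge of the session length is a substantial resource in preference-centric rate selection. Without it, the regret exponent for outage capacity is halved, and no non-concave monotone Lipschitz distortion admits a polynomial worst-case guarantee. The results are asymptotic, and Tower-M is intended to establish the limit rather than to serve short sessions. The exact constants in Theorems 1 and 3 remain open.

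# Appendix

Appendix A proves the baselines, and Appendix B treats outage capacity. Appendix C develops the tools behind the order $1/\Lambda$. Appendices D, E, and F apply them to Theorems 2, 3, and 4.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [15]: the empirical CDF of $n$ independent samples from $\mathbb F$ satisfies $\mathbb P(\|\hat{\mathbb F}-\mathbb F\|_\infty>x)\le2e^{-2nx^2}$.

## A Proof of Lemma 1

If each $A_t$ is drawn from a mixture $\mathbf a_t$ determined by the past, orthogonality of martingale increments gives
$$\mathbb E\Big\|\boldsymbol\tau_T-\sum_{t\le T}\mathbf a_t\Big\|_1\le\sqrt{KT}.\tag{4}$$

For the first claim, sample each arm $\lceil T^{2/3}\rceil$ times and then draw arms from the empirically best mixture. By DKW, the expected estimation error is $O(T^{-1/3})$. The claim follows from (1) and (4).

For the second claim, let $w_t(i)=\sqrt{2\log(t+1)/\tau_{t-1}(i)}$, with $w_t(i)=1$ for an unsampled arm. Raise each empirical tail function on $[0,1)$ by $w_t(i)$ and cap it at $1$. Draw $A_t$ from the best mixture $\mathbf a_t$ for these optimistic tails.

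By DKW and a union bound over arms and sample sizes, all empirical tails are within $w_t(i)$ of the truth except with probability $2Kt(t+1)^{-4}$. In that case, monotonicity and the Lipschitz property of $h$ give
$$\max_{\boldsymbol\alpha}V(\boldsymbol\alpha,\boldsymbol\nu)-V(\mathbf a_t,\boldsymbol\nu)\le2L\sum_ia_t(i)w_t(i).$$
Summed over $t\le T$, the right side has expectation $2L\,\mathbb E\sum_tw_t(A_t)=O(\sqrt{T\log T})$. Concavity gives $V(\frac1T\sum_t\mathbf a_t,\boldsymbol\nu)\ge\frac1T\sum_tV(\mathbf a_t,\boldsymbol\nu)$, and (1) and (4) complete the proof. ■

## B Proof of Theorem 1

### B.1 Upper bounds

Both policies use rates in $I\triangleq[r^\star(\rho_-)/2,\,2r^\star(\rho_+)]$, and $\Pi$ denotes projection onto $I$. On $I\times[\rho_-,\rho_+]$, there are constants $m,M>0$ with
$$\partial_\rho p_\rho(r)\ge m,\qquad m\le-\partial_rp_\rho(r)\le M.$$

Let $Y_s$ be the ACK indicator. Let $\hat\rho_t$ minimize $|\sum_{s<t}(Y_s-p_{\rho'}(r_s))|$ over $\rho'\in[\rho_-,\rho_+]$, and put $\hat r_t\triangleq r^\star(\hat\rho_t)$. The triangle inequality gives
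$$m(t-1)|\hat\rho_t-\rho|\le2\Big|\sum_{s<t}(Y_s-p_\rho(r_s))\Big|.$$
The sum is a martingale with bounded increments, and $r^\star(\cdot)$ is Lipschitz. By the Azuma–Hoeffding inequality, there is a constant $W$ such that
$$\mathbb P\big(|\hat r_t-r^\star|>W\sqrt{\log n/t}\big)\le2n^{-3}\qquad(t\ge1,\ n\ge2).\tag{5}$$

**Known horizon.** Let $w_t=W\sqrt{\log T/t}$ and $D=4M/m$, and use $r_t=\Pi(\hat r_t+w_t-Dw_T)$. For large $T$, the level $R\triangleq r^\star-Dw_T$ lies in $I$. By (5), with probability at least $1-2T^{-2}$ we have $R\le r_t\le R+2w_t$ for all $t\le T$. Since $\sum_tw_t\le2Tw_T$, on this event
$$\sum_{t\le T}p_\rho(r_t)\ge T(\beta+mDw_T)-4MTw_T=\beta T.$$
Hence $O_T\ge R$, and the regret is $O(\sqrt{\log T/T})$.

**Unknown horizon.** Let $w_t=W\sqrt{\log t/t}$, which decreases for $t\ge3$, and use $r_t=\Pi(\hat r_t-2w_t)$. For the analysis at horizon $T$, put $n=\lfloor mTw_T/2\rfloor=\Theta(\sqrt{T\log T})$. For large $T$, we have $3\le n\le T/2$ and $r^\star-3w_n\in I$.

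By (5), with probability at least $1-n^{-2}$, all slots $n<t\le T$ satisfy $r^\star-3w_n\le r_t\le r^\star-w_T$. On this event,
$$\sum_{n<t\le T}p_\rho(r_t)\ge(T-n)(\beta+mw_T)\ge\beta T-n+mTw_T/2\ge\beta T.$$
Hence $O_T\ge r^\star-3w_n$. Since $w_n=O((\log T/T)^{1/4})$, this gives the anytime upper bound.

### B.2 Lower bounds

Fix $\rho\in(\rho_-,\rho_+]$ and define
$$b_t\triangleq p_\rho(r_t)-\beta,\qquad S_T\triangleq\sum_{t\le T}(b_t)_+,\qquad N_T(x)\triangleq|\{t\le T:b_t>x\}|.$$
Let $\eta_T\triangleq p_\rho(O_T)-\beta\in[0,\gamma]$. Since $p_\rho$ is Lipschitz on $[0,r^\star(\rho_+)]$ uniformly in $\rho$, there is a constant $M_0$ with
$$\mathbb E[\eta_T]\le M_0\,\mathfrak R_\rho(T).\tag{6}$$

The first lemma is a deterministic relation between the surplus $S_T$ and the loss $\eta_T$.

**Lemma 2** *For every sequence of rates,*
$$\beta N_T(\eta_T)\le S_T\qquad\text{and}\qquad\beta S_T\le\int_0^{\eta_T}N_T(x)\,\mathrm dx\le T\eta_T.$$

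*Proof:* Let $S'$ be the sum of $(b_t)_+$ over the slots $t\le T$ with $b_t\le\eta_T$. If $O_T>0$, these are exactly the slots with $r_t\ge O_T$. Then (2) gives $\beta(T-N_T(\eta_T))+S'\ge\beta T$, so $\beta N_T(\eta_T)\le S'$. If $O_T=0$, this also holds because $N_T(\gamma)=0$. The first claim follows.

Since $b_t\le\gamma$, we have $S_T\le S'+\gamma N_T(\eta_T)\le S'/\beta$. Finally,
$$S'\le\sum_{t\le T}\min\{(b_t)_+,\eta_T\}=\int_0^{\eta_T}N_T(x)\,\mathrm dx.\qquad■$$

The second lemma shows that uncertainty about the channel forces a large surplus.

**Lemma 3** *There is $c_1=c_1(\gamma)>0$ such that, for all large $T$, every policy with worst-case regret at most $T^{-1/5}$ at horizon $T$ satisfies $\mathbb P_\rho(S_T\ge c_1\sqrt{T\log T})\ge1/2$.*

*Proof:* Let $\delta=\frac14\sqrt{\log T/T}$ and $\rho'=\rho/(1+\delta)$, which is admissible for large $T$. Then $p_{\rho'}=p_\rho^{1+\delta}$, and therefore
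$$p_{\rho'}(r_t)\le\beta^{1+\delta}+2(b_t)_+.$$
On the event $E\triangleq\{2S_T<\beta(1-\beta^\delta)T\}$, we get $\sum_tp_{\rho'}(r_t)<\beta T$. The PM under $\rho'$ is then zero. Hence $\mathbb P_{\rho'}(E)\le T^{-1/5}/r^\star(\rho_-)$.

The Kullback–Leibler (KL) divergence between the laws of $(C_1,\dots,C_T)$ under $\rho$ and $\rho'$ is $T(\delta-\log(1+\delta))\le\frac1{32}\log T$. By data processing,
$$\mathbb P_\rho(E)\log\frac1{\mathbb P_{\rho'}(E)}\le\frac{\log T}{32}+\log2.$$
Thus $\mathbb P_\rho(E)\le5/32+o(1)$. The claim follows from $1-\beta^\delta\sim\delta\log(1/\beta)$. ■

Lemmas 2 and 3 give $\mathbb E[\eta_T]\ge\frac12\beta c_1\sqrt{\log T/T}$ unless the worst-case regret exceeds $T^{-1/5}$. With (6), this proves part 1.

The third lemma shows that an anytime policy with small regret can hold only a small surplus. Write $\ell(T)\triangleq\log T/T$ and $q(T)\triangleq(\mathbb E[S_T^{1/3}])^3/T$.

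**Lemma 4** *There is $C_1=C_1(\gamma)\ge1$ with the following property. If $0<a\le1/C_1$ and an anytime policy has $\mathbb E[\eta_T]\le a\,\ell(T)^{1/4}$ for all large $T$, then $q(T)\le(C_1a)^2\ell(T)^{1/2}$ for all large $T$.*

*Proof:* Choose $T_\ast\ge\max\{3,a^{-2}\}$ so that the hypothesis holds from $T_\ast$ on. For $T\ge T_\ast$, put $T_j=2^jT$.

*Step 1: a recursion across horizons.* By Fatou's lemma, $\liminf_j\eta_{T_j}=0$ almost surely. For $0<x<\eta_T$, let $j\ge1$ be the first index with $\eta_{T_j}\le x$. Then $x<\eta_{T_{j-1}}$, and Lemma 2 gives
$$N_T(x)\le N_{T_j}(\eta_{T_j})\le S_{T_j}/\beta.$$
Also $N_T(x)\le T$. Integrating over $x$ and using Lemma 2 again,
$$S_T\le\beta^{-2}\sum_{j\ge1}\eta_{T_{j-1}}\min\{T,S_{T_j}\}.$$

Take cube roots, which are subadditive, and then expectations. For $Z=\min\{T,S_{T_j}\}$ and any $\eta\ge0$, Hölder's inequality gives $\mathbb E[(\eta Z)^{1/3}]\le(\mathbb E\eta)^{1/3}(\mathbb EZ^{1/2})^{2/3}$. Moreover, $\mathbb EZ^{1/2}\le\min\{T^{1/2},T^{1/6}\mathbb ES_{T_j}^{1/3}\}$. Therefore
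$$q(T)^{1/3}\le\beta^{-2/3}\sum_{j\ge1}\big(\mathbb E\eta_{T_{j-1}}\big)^{1/3}\min\{1,2^jq(T_j)\}^{2/9}.\tag{7}$$

*Step 2: improving a bound.* Suppose $q(T)\le A\,\ell(T)^s$ for all $T\ge T_\ast$, where $0\le s\le\frac12$ and $A\ge1/T_\ast$. We claim that
$$q(T)\le C_1a\,\big(A\,\ell(T)\big)^{s'}\quad\text{for all }T\ge T_\ast,\qquad s'\triangleq\frac1{4(1-s)}.\tag{8}$$

Fix $T$ and write $\ell=\ell(T)$. Define the real number $J$ by $A\ell^s2^{J(1-s)}=1$. Since $A\ell^s\ge T^{-3/2}$, we have $2^J\le T^3$. Hence $m_j\triangleq\log T_j/\log T$ satisfies $1\le m_j\le4+|j-J|$.

Using $\ell(T_j)=\ell\,m_j2^{-j}$ and $1-s\ge\frac12$, we obtain
$$\mathbb E\eta_{T_{j-1}}\le a(2\ell\,m_j2^{-j})^{1/4},\qquad\min\{1,2^jq(T_j)\}\le m_j\min\{1,2^{(j-J)/2}\}.$$
Since $\frac19-\frac1{12}=\frac1{36}$, the $j$th summand in (7) is at most
$$\big(a(2\ell\,2^{-J})^{1/4}\big)^{1/3}\,(4+|j-J|)\,2^{-|j-J|/36}.$$
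The sum over $j$ of the last two factors is bounded by an absolute constant. Also $(\ell\,2^{-J})^{1/4}=(A\ell)^{s'}$. This proves (8) with $C_1$ depending only on $\gamma$.

*Step 3: iteration.* Start from $q\le1$, that is, $s_0=0$ and $A_0=1$. After $k$ applications of (8),
$$s_k=\frac k{2k+2},\qquad A_k=(C_1a)^{d_k},\qquad\text{where } d_0=0,\quad d_{k+1}=1+s_{k+1}d_k.$$
By induction $d_k\le2$, so $A_k\ge a^2\ge1/T_\ast$ and every application is valid. As $k\to\infty$, we have $s_k\to\frac12$ and $d_k\to2$. Taking this limit at each fixed $T\ge T_\ast$ proves the lemma. ■

Under the hypothesis of part 3, Lemma 3 gives $q(T)\ge\frac{c_1}8\ell(T)^{1/2}$ for all large $T$. The hypothesis of Lemma 4 must therefore fail for $a=\min\{1,\sqrt{c_1}/3\}/C_1$. With (6), this proves part 3.

An anytime policy that violates the hypothesis of part 3 has worst-case regret above $T^{-1/5}$ infinitely often. Hence the lower bound in part 2 holds for every anytime policy. ■

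## C Switching Costs and Update Times

Define $\sigma(x)\triangleq\int_1^x\frac{\mathrm dy}{y\Lambda(y)}$. Since $\sigma(e)=1$ and $\Lambda(e^x)=x\Lambda(x)$ for $x\ge1$, differentiation shows that
$$\sigma(e^x)=\sigma(x)+1\qquad(x\ge1).\tag{9}$$

Let $l_1,\dots,l_k$ be the iterated logarithms of $x>e$ that exceed $1$. All but the last exceed $e$. So, away from a discrete set of points,
$$\frac{x\Lambda'(x)}{\Lambda(x)}=\sum_{i\le k}\frac1{l_1\cdots l_i}\le\frac3{\log x}.$$
Since $\Lambda$ is continuous, integration gives
$$1\le\Lambda(y)/\Lambda(x)\le(\log y/\log x)^3\qquad(e\le x\le y).\tag{10}$$
In particular, $\Lambda(T)\le\log T(\log\log T)^3$ for large $T$, and so $(\log T)^{-2}=o(1/\Lambda(T))$.

For a family of two-armed instances $\boldsymbol\nu_\theta$, let $g_\theta(\alpha)\triangleq\max_{\alpha'}V(\alpha',\boldsymbol\nu_\theta)-V(\alpha,\boldsymbol\nu_\theta)$, where $\alpha$ is the weight of arm 2. By (1), $g_\theta$ is $L$-Lipschitz.

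**Lemma 5 (Switching cost)** *Let $0<a<b<1$ and $c>0$. Suppose $\mathcal M$ contains instances $\boldsymbol\nu_\theta$, for $\theta$ near $0$, such that:*

1. *As $\theta\to0$, $g_\theta\to g_0$ uniformly, and the per-slot KL divergence between $\boldsymbol\nu_0$ and $\boldsymbol\nu_\theta$ is $O(\theta^2)$.*
2. *$g_0>0$ on $[a,b]$.*
3. *For all small $\Delta>0$, $g_\Delta\ge c\Delta$ on $[0,b]$ and $g_{-\Delta}\ge c\Delta$ on $[a,1]$.*

*Then $\mathfrak A(\mathcal M,1/\Lambda)\ge B_+B_-/(B_++B_-)$, where*
$$B_+\triangleq\int_a^b\frac{g_0(\alpha)}{1-\alpha}\,\mathrm d\alpha,\qquad B_-\triangleq\int_a^b\frac{g_0(\alpha)}\alpha\,\mathrm d\alpha.$$

*Proof:* Suppose an anytime policy has worst-case regret at most $G/\Lambda(t)$ for all large $t$. Let $\alpha_t\triangleq\tau_t(2)/t$. Put $n=\lceil1/\Delta\rceil$ and $N=\lceil e^{1/\Delta^2}\rceil$. All limits below are as $\Delta\to0$.

*The policy must cross $[a,b]$.* Let $z\triangleq\mathbb P_0(\alpha_n<a)$. Condition 2 and Markov's inequality give $\mathbb P_0(\alpha_n>b)=1-z-o(1)$. Since $n\Delta^2\to0$, Pinsker's inequality shows that both probabilities change by $o(1)$ under $\mathbb P_{\pm\Delta}$.

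By condition 3, both $\mathbb P_\Delta(\alpha_N\le b)$ and $\mathbb P_{-\Delta}(\alpha_N\ge a)$ are at most $G/(c\Delta\log N)=o(1)$. Hence
$$\mathbb P_\Delta(\alpha_n<a,\ \alpha_N>b)\ge z-o(1),\qquad\mathbb P_{-\Delta}(\alpha_n>b,\ \alpha_N<a)\ge1-z-o(1).$$

*Crossing is costly.* An upward step satisfies $1-\alpha_{t+1}=(1-\alpha_t)\frac t{t+1}$ and has length at most $1/t$. Therefore
$$\int_{\alpha_t}^{\alpha_{t+1}}\frac{g_\Delta(\alpha)}{1-\alpha}\,\mathrm d\alpha\le\Big(g_\Delta(\alpha_t)+\frac Lt\Big)\log\frac{t+1}t\le\frac{g_\Delta(\alpha_t)}t+\frac L{t^2}.$$
On the first crossing event, the upward steps between times $n$ and $N$ cover $[a,b]$. Downward steps satisfy $\alpha_{t+1}=\alpha_t\frac t{t+1}$ and are treated symmetrically. Taking expectations and using condition 1,
$$\sum_{t=n}^{N-1}\frac{\mathfrak R_{\boldsymbol\nu_\Delta}(t)}t\ge zB_+-o(1),\qquad\sum_{t=n}^{N-1}\frac{\mathfrak R_{\boldsymbol\nu_{-\Delta}}(t)}t\ge(1-z)B_--o(1).$$

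*The available regret is limited.* By (9), each sum is at most
$$G\big(\sigma(N-1)-\sigma(n-1)\big)\le G\big(1+\sigma(\Delta^{-2})-\sigma(n-1)\big)\le G\Big(1+\frac{2\log(1/\Delta)}{\Lambda(n-1)}\Big)=G+o(1).$$
Finally, $\max\{zB_+,(1-z)B_-\}\ge B_+B_-/(B_++B_-)$ for every $z\in[0,1]$. ■

For real $T\ge e^{16}$, let $t(T)$ be the last update time in (3) that does not exceed $T$. Call the estimate at time $t$ *accurate* if every empirical CDF is within $\frac12t^{-1/8}$ of the truth in the supremum norm.

**Lemma 6 (Update times)**

1. *We have $t(T)>(\frac1{16}\log T)^{16}$. The estimate at $t(T)$ is accurate with probability $1-O((\log T)^{-2})$.*
2. *For every Lipschitz $\phi:[0,1]\to[0,\infty)$ with $\phi(0)=0$,*
$$\mathbb E\Big[\phi\Big(\frac{t(T)}T\Big)\Big]\le\frac1{\Lambda(T)}\Big(\int_0^1\frac{\phi(v)}v\,\mathrm dv+o(1)\Big).$$

*Proof:* The next update time exceeds $T$, which gives the bound on $t(T)$. By time $t$, each arm has at least $\lfloor\sqrt t/K\rfloor$ exploration samples, and these are independent of $\xi$. By DKW, the estimate is inaccurate with probability at most
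$$2K\exp\big(-\tfrac12\lfloor\sqrt t/K\rfloor t^{-1/4}\big)=O(1/t).$$
Conditioning on $\xi$ proves part 1.

By (3) and (9), $\sigma(t_n^{1/16})=n+\xi$. The expected number of points $n+\xi$ in a measurable subset of $[0,\infty)$ equals its Lebesgue measure. Hence, for $t>e^{16}$, the update times have intensity
$$\frac{\mathrm d}{\mathrm dt}\sigma(t^{1/16})=\frac1{t\log t\cdot\Lambda(\frac1{16}\log t)}.$$
By (10), this is $(1+o(1))/(t\Lambda(T))$ uniformly on $[T/\log^2T,\,T]$. The updates in this range contribute at most
$$\frac{1+o(1)}{\Lambda(T)}\int_0^T\phi(t/T)\frac{\mathrm dt}t$$
to the expectation. If $t(T)<T/\log^2T$, then $\phi(t(T)/T)=O((\log T)^{-2})=o(1/\Lambda(T))$. ■

## D Proof of Theorem 2

**Lower bound.** Apply Lemma 5 with $\zeta=\zeta_0+\theta$ and any $0<a<b<1$. Condition 1 holds by (1) and because $\zeta_0\in(0,1)$. Condition 2 holds because $g_0=g$ is concave, nonnegative, and not identically zero.

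Convexity of $h$ and $h(0)=0$ give $h(\zeta_0+\Delta)\ge r+r\Delta$ and $h(\zeta_0-\Delta)\le r-r\Delta$. Convexity also gives $V(\alpha,\zeta)\le(1-\alpha)r+\alpha h(\zeta)$. Hence
$$g_\Delta(\alpha)\ge(1-\alpha)r\Delta,\qquad g_{-\Delta}(\alpha)\ge\alpha r\Delta,$$
which is condition 3. Letting $a\to0$ and $b\to1$ proves the lower bound.

**Upper bound.** Use the two-state variant of Tower-M. Put $t'=t(\sqrt T)$ and $t''=t(T)$. For large $T$, (3) and Lemma 6 show that either $t''=t'$, or these are consecutive updates with $t''\ge3^8t'$. Both estimates are accurate except with probability $o(1/\Lambda(T))$, and we work on that event.

An accurate decision at time $t$ has two properties:

- If $|\zeta-\zeta_0|>\frac32t^{-1/8}$, it selects the optimal rate.
- If it departs from the default, it selects the optimal rate and $|\zeta-\zeta_0|>\frac12t^{-1/8}$.

Let $\delta_T\triangleq\frac32(32/\log T)^2$. If $|\zeta-\zeta_0|>\delta_T$, both decisions are optimal. At most $2\sqrt T$ slots then use the other rate, so the loss is $O(T^{-1/2})$.

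Now let $|\zeta-\zeta_0|\le\delta_T$. By (1), the loss is at most $g(\alpha_T)+2L\delta_T$. If the two decisions agree, then $g(\alpha_T)=O(T^{-1/2})$. If the decision at $t'$ departs from the default, then
$$|\zeta-\zeta_0|>\tfrac12(t')^{-1/8}\ge\tfrac32(t'')^{-1/8}$$
whenever $t''\ne t'$, so the decisions agree. Thus they differ only if the default is suboptimal, is used at $t'$, and is abandoned at $t''$.

For $\zeta>\zeta_0$, this requires the lower default, and then $\alpha_T=1-t''/T+O(T^{-1/2})$. The default is independent of $\xi$. Lemma 6 with $\phi(v)=g(1-v)$ therefore bounds the regret by
$$\frac{A_-}{A_++A_-}\cdot\frac{A_+}{\Lambda(T)}+o\Big(\frac1{\Lambda(T)}\Big).$$
For $\zeta<\zeta_0$, the higher default is required and $\alpha_T=t''/T+O(T^{-1/2})$. Taking $\phi=g$ gives the same bound. For $\zeta=\zeta_0$, the decisions agree. All error terms are uniform in $\zeta$. ■

## E Proof of Theorem 3

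The upper bounds follow from Theorem 4. For the lower bounds, we construct a two-armed family satisfying Lemma 5. Duplicating an arm extends the conclusion to every $K\ge2$.

**Step 1: locating the non-concavity.** Let $u_0\triangleq\min\{u:h(u)=1\}$. If $h$ were concave on $[0,p]$ for $p<u_0$ arbitrarily close to $u_0$, it would be concave on $[0,u_0]$ and hence on $[0,1]$. Also, by absolute continuity, every interval $(u,u_0)$ contains a point where $h'$ exists and is positive. We can therefore fix $p\in(0,1)$ such that $h'(p)>0$ and $H(\alpha)\triangleq h(\alpha p)$ is not concave on $[0,1]$.

Let $(\alpha_1,\alpha_2)$ be a maximal interval on which $H$ lies strictly below its least concave majorant. Let $s$ be the slope of the majorant there. Then $H(\alpha)-s\alpha$ attains its maximum over $[0,1]$ at $\alpha_1$ and $\alpha_2$, and nowhere between them. Since $H$ is nondecreasing, this forces $s>0$.

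Fix $\alpha_1<a<b<\alpha_2$. For a continuous function $f$, define
$$D(f)\triangleq\max_{[b,1]}f-\max_{[0,a]}f.$$
The quantity $D(H(\alpha)-\mu\alpha)$ is strictly decreasing in $\mu$ and vanishes at $\mu=s$.

**Step 2: realizing it by a channel.** For $\varepsilon,x,y>0$, let the rates $r$ and $1$ succeed with probabilities $p+\varepsilon x$ and $p$, where $r$ is defined by $r/(1-r)=y/(\varepsilon h'(p))$. Giving weight $\alpha$ to rate $1$ yields $V=(1-r)f_{x,y}(\alpha)+rh(p)$, where
$$f_{x,y}\triangleq H+y\psi_x,\qquad\psi_x(\alpha)\triangleq\frac{h(p+(1-\alpha)\varepsilon x)-h(p)}{\varepsilon h'(p)}.$$
As $\varepsilon\to0$, $\psi_x(\alpha)\to(1-\alpha)x$ uniformly for $\alpha\in[0,1]$ and bounded $x$.

Write $D(x,y)\triangleq D(f_{x,y})$, and restrict to $x\in[1/\lambda,\lambda]$ and $y\in[s/\lambda^2,s\lambda^2]$. Choose $\lambda>1$ close to $1$, and then $\varepsilon$ small with $p+\varepsilon\lambda<1$. By Step 1 and uniform convergence, the following hold on this rectangle for some $c_0>0$:

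- (i) $f_{x,y}$ has no maximizer in $[a,b]$.
- (ii) $D(x,s/\lambda^2)>0>D(x,s\lambda^2)$.
- (iii) $D(1/\lambda,s)>0>D(\lambda,s)$.
- (iv) $\psi_x(a)-\psi_x(b)\ge c_0$.

**Step 3: finding a tie that breaks linearly.** Since $\psi_x$ is nonincreasing, (iv) gives
$$D(x,y')\le D(x,y)-c_0(y'-y)\qquad(y'>y).$$
By (ii), $D(x,\cdot)$ has a unique zero $k(x)$. Moreover, $D(x,y)$ has the sign of $k(x)-y$, and
$$|D(x,y)|\ge c_0|k(x)-y|.\tag{11}$$
The function $D$ is Lipschitz in $x$, so (11) shows that $k$ is Lipschitz. By (iii), $k(1/\lambda)>s>k(\lambda)$. Hence $k'(x_0)<0$ at some interior point $x_0$.

Fix $y=k(x_0)$, which fixes the rate $r$. Let $\boldsymbol\nu_\theta$ be the channel with $x=x_0-\theta$. By (11), for some $c>0$ and all small $\Delta>0$,
$$D(x_0-\Delta,y)\ge c\Delta,\qquad D(x_0+\Delta,y)\le-c\Delta.$$
Thus $g_\Delta\ge(1-r)c\Delta$ on $[0,a]$, and $g_{-\Delta}\ge(1-r)c\Delta$ on $[b,1]$. By (i) and continuity, $g_\theta$ is bounded away from zero on $[a,b]$ for small $\theta$. This gives conditions 2 and 3 of Lemma 5.

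Condition 1 follows from (1) and the fact that all three state probabilities are positive and affine in $\theta$. Lemma 5 now gives $\mathfrak A(\mathcal M,1/\Lambda)>0$. ■

## F Regret Analysis of Tower-M

We prove Theorem 4. Let $\mathbf a$ be the mixture selected at time $t(T)$. If the estimate at that time is accurate, (1) and Lemma 6 give
$$\max_{\boldsymbol\alpha}V(\boldsymbol\alpha,\boldsymbol\nu)-V(\mathbf a,\boldsymbol\nu)\le L\,t(T)^{-1/8}\le L(16/\log T)^2.$$
The estimate is inaccurate with probability $O((\log T)^{-2})$, and the loss never exceeds $1$.

All but at most $t(T)+\sqrt T$ of the first $T$ arms are drawn from $\mathbf a$. By (4),
$$\tfrac12\,\mathbb E\|\boldsymbol\tau_T/T-\mathbf a\|_1\le\mathbb E[t(T)/T]+O(T^{-1/2}).$$
Combining these bounds with (1) and applying Lemma 6 with $\phi(v)=v$ yields
$$\mathfrak R_{\boldsymbol\nu}(T)\le L\,\mathbb E[t(T)/T]+O\big((\log T)^{-2}\big)\le\frac{L+o(1)}{\Lambda(T)},$$
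uniformly over $\boldsymbol\nu\in\mathcal M_K$. ■
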